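# Flows over time with one closing arc and no storage

Claude

*Autonomous unpublished manuscript*

### Undecidable comparison of values and minimum cuts with infinitely many intervals

**Abstract** Koch, Nasrabadi, and Skutella proved a MaxFlow-MinCut Theorem in which cuts consist of Borel sets, and asked when their method yields a finite algorithm. We show that finite cuts and exact algorithms can already fail to exist one step beyond the model of Ford and Fulkerson. Our networks are acyclic and have a finite time horizon, no storage, and nonnegative real algebraic transit times. Their capacity rates are constants in $\mathbb Z[\sqrt2]$, except that one arc closes before the horizon.

For a certain fixed graph with fixed times, it is undecidable whether two given rate vectors yield the same maximum flow value. Moreover, there is a network of this kind whose maximum flow value is transcendental. None of its minimum cuts consists of finitely many intervals, and none of its maximum flows is piecewise polynomial.

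**Keywords** Flows Over Time · MaxFlow-MinCut · Undecidability · Interval Translation Maps

## 1 Introduction

Maximum flows over time are well understood when capacities are constant. Ford and Fulkerson [8] reduce the problem to a static minimum cost flow, and their solution remains optimal in continuous time [1]. The optimal flow rates are step functions, and there is a minimum cut in which each node changes sides at most once.

For capacities that vary over time, Philpott [15] proves a MaxFlow-MinCut Theorem with arbitrary transit times. Koch, Nasrabadi, and Skutella [10] extend it to capacities given by finite Borel measures; see Lovász [11] for a related theorem on general measurable spaces. A cut in [10] assigns a Borel set to each node. Example 1 of that paper shows that intervals do not suffice, using a capacity with an atom at every rational number. Its concluding section likewise traces the non-termination of the Reachability Procedure to pathological capacities, and asks when a finite algorithm can be obtained.

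The natural first case is that of step capacities. With rational times, time expansion gives a finite algorithm. With integral data and unlimited storage there are polynomial algorithms [7, 9]. The strongest negative results known to us are due to Bläsius, Feilhauer, and Westenfelder [4]. They show that, without storage, one capacity change makes the problem weakly NP-hard and can force exponentially many changes in optimal flows and cuts.

*Contribution of the paper.* We also consider one capacity change and no storage. We allow real algebraic times and rates in $\mathbb Z[\sqrt2]$, so that the input is finite and arithmetic on it is exact. We prove two results.

- On one fixed acyclic graph with fixed times, it is undecidable whether two rate vectors have the same maximum flow value (Theorem 1). Hence no algorithm computes this value in any representation that permits an equality test.
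- Some network of this kind has a transcendental maximum flow value, no minimum cut made of finitely many intervals, and no piecewise polynomial maximum flow (Theorem 2).

Thus the Borel sets of [10] cannot be replaced by finite unions of intervals even when each arc is open at a constant rate during a single interval. In particular, the remark in [4, Section 2] that step capacities admit a piecewise constant maximum flow needs an assumption such as commensurability of the transit times.

The proof encodes an interval translation map, in the sense of Boshernitzan and Kornfeld [5], as a network. The map is built so that passing to smaller and smaller intervals runs a counter machine on the capacities.

Several ingredients come from other areas. Our slides are steps of Rauzy induction [16]; see [12] for its action on sums along orbits. Our fold step is the elementary step of the induction of Bruin and Troubetzkoy [6]. Twisting along curves and taking widths from a Perron eigenvector follows Penner's construction [14]. We keep a history of the computation as in Bennett [3], and store it in real numbers as in Siegelmann and Sontag [17]. Shrinking flow amounts by an irrational ratio is familiar from non-terminating runs of the static augmenting path method [2, 8].

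*Outline.* Section 2 fixes the model. Section 3 introduces band systems and relates them to networks, and Section 4 describes moves that shrink them. Sections 5 and 6 construct a system that simulates a counter machine. Section 7 verifies the simulation and computes its cost. The theorems follow in Section 8, and Section 9 lists open problems. Appendix A contains the proof of a technical lemma.

## 2 Networks with one closing arc

We use the model of [10] with all storage capacities equal to zero and with arc capacities that have bounded densities $u_e$ of bounded support. A flow then consists of measurable rates $0\le x_e\le u_e$ such that
$$\sum_{e\in\delta^-(v)}x_e(\theta-\tau_e)=\sum_{e\in\delta^+(v)}x_e(\theta)$$
for all nodes $v\ne s,t$ and almost all $\theta$. A cut consists of Borel sets $S_v$ with $S_s=\mathbb R$ and $S_t=\emptyset$. Its capacity is
$$\operatorname{cap}(S)=\sum_{e=(v,w)}\int_{S_v\setminus(S_w-\tau_e)}u_e .$$
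By [10, Lemma 2 and Theorem 3], the maximum flow value and the minimum cut capacity are attained and equal. We allow parallel arcs; they can be removed by subdivision.

A *frame* consists of an acyclic graph with nonnegative transit times, a distinguished arc $e_0$, and times $0<H_0<H$. Arcs into $t$ have transit time zero. Given a *rate vector* $c\ge0$, we put
$$u_{e_0}=c_{e_0}\mathbf 1_{[0,H_0)},\qquad u_e=c_e\mathbf 1_{[0,H)}\quad(e\ne e_0),$$
and write $\operatorname{val}(c)$ for the maximum flow value. Apart from the closing of $e_0$, this is the classical problem with time horizon $H$.

Throughout, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## 3 Band systems

Let $I$ be a finite disjoint union of bounded half-open intervals, called *stations*. A *band* $e$ consists of two half-open intervals of equal length $w_e>0$, its *tail* and its *head*, each contained in a station. We call $w_e$ its *width*. We consider finitely many bands whose tails partition $I$. The map $T:I\to I$ translates each tail onto the corresponding head.

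Certain disjoint pairs $\{A,B\}$ of bands are called *folds*, and the other bands are *plain*. A fold has a *slot*, which is an interval of length $w_A+w_B$ in a station. The heads of $A$ and $B$ lie in the slot, either both at its right end or both at its left end. Thus they overlap at one end and leave a gap at the other. We require the slots and the heads of the plain bands to partition $I$.

This is the *geometry* of a band system. Its *data* are:

- for each band $e$, a *shift* $a_e\in\mathbb R$ and a nonempty compact *window* $W_e=[l_e,h_e]$, with *floor* $l_e$ and *ceiling* $h_e$;
- for each fold, a *level* $M\in\mathbb R$.

We regard $a,l,h,W$ as functions on $I$ that are constant on tails. Put $m(\theta)=M(1-|T^{-1}(\theta)|)$ on a slot of level $M$, and $m=0$ outside the slots. With $(T_*f)(\theta)=\sum_{T(\vartheta)=\theta}f(\vartheta)$, define
$$\operatorname{cost}=\inf\Big\{\int_I|f-m-T_*(f+a)|\ :\ f\text{ measurable},\ l\le f\le h\Big\}.$$

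Let $\varphi_e(x)$ be the point of $W_e$ nearest to $x$, plus $a_e$. A *solution* is a bounded measurable function $g$ on $I$ with
$$g=m+T_*(\varphi(g)).\tag{1}$$
On the head of a plain band $e$ this says $g(T\theta)=\varphi_e(g(\theta))$. On a slot it says that $g-M$ is the sum of $\varphi(g)-M$ over all preimages.

**Lemma 1** *A solution exists, and every solution $g$ satisfies $\operatorname{cost}=\int_I\operatorname{dist}(g,W)$.*

*Proof* The right-hand side of (1) is uniformly bounded, monotone in $g$, and continuous under pointwise limits. Iterating it from a sufficiently negative constant gives an increasing sequence whose limit is a solution.

Given a solution $g$, let $f$ be its pointwise projection onto $W$, and put
$$z=f-g=f-m-T_*(f+a).$$
Let $y(\theta)$ be the sign of the first nonzero term of $z(\theta),z(T\theta),z(T^2\theta),\dots$, or $1$ if there is none. Then $yz=|z|$. If $y(\theta)>y(T\theta)$, then $z(\theta)>0$ and so $f(\theta)=l(\theta)$. Similarly, $y(\theta)<y(T\theta)$ implies $f(\theta)=h(\theta)$. For any $l\le f'\le h$ and $z'=f'-m-T_*(f'+a)$, we therefore get
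$$\int|z'|\ge\int yz'=\int yz+\int(y-y\circ T)(f'-f)\ge\int|z| .$$
Hence $f$ is optimal. □

The next lemma turns costs into flow values. Its proof is given in Appendix A.

**Lemma 2** *Fix a geometry whose endpoints lie in a real number field $F\ni\sqrt2$. There is a frame with all times in $F$ and the following property. Given $\xi\in F$ and two sets of data in $\mathbb Q(\sqrt2)$, with costs $\operatorname{cost}_0$ and $\operatorname{cost}_1$, one can compute rate vectors $c^0,c^1$ over $\mathbb Q(\sqrt2)$ such that*
$$\operatorname{val}(c^0)-\operatorname{val}(c^1)=\tfrac12(\operatorname{cost}_1-\operatorname{cost}_0-\xi).$$

## 4 Moves

At each station we list the tails from left to right. We do the same for the heads, with a fold counting as one entry. These lists form the *pattern* of the system. A width vector is *balanced* if the two lists at each station have the same total length. A pattern and positive balanced widths determine the geometry, up to the position of the stations and given the end of each slot at which its heads lie.

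The *channel* of a band is the pair $(a_e,W_e)$. We multiply channels by
$$(a,[l,h])\cdot(a',[l',h'])=\big(a+a',\,[\max(l,l'-a),\ \min(h,h'-a)]\big).\tag{2}$$
The product is *legal* if its window is nonempty. Projecting successively onto two intersecting intervals is the same as projecting onto their intersection, and the two corrections never have opposite signs. Hence a legal product satisfies
$$\varphi_{e\cdot e'}=\varphi_{e'}\circ\varphi_e,\qquad \operatorname{dist}(x,W_{e\cdot e'})=\operatorname{dist}(x,W_e)+\operatorname{dist}(\varphi_e(x),W_{e'}).\tag{3}$$

We use the following four moves and their left–right mirror images.

*Head slide of $d$ over $e$.* At some station, the head list starts with a plain band $d$ and the tail list starts with a plain band $e\neq d$, where $w_e>w_d$. Delete the head of $d$ from $I$, which reduces $w_e$ by $w_d$. The new head of $d$ is the image under $T$ of the old one, so it lies immediately left of the head of $e$. The channel of $d$ becomes $d\cdot e$.

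*Tail slide of $d$ over $e$.* The head list starts with a plain band $e$ and the tail list starts with a band $d\ne e$, where $w_e>w_d$. Delete the tail of $d$, which reduces $w_e$ by $w_d$. The new tail of $d$ is the preimage of the old one, so it lies immediately left of the tail of $e$. The channel of $d$ becomes $e\cdot d$.

*Fold step on $A$.* The head list starts with a plain band $R$, followed by a fold $\{A,B\}$ of level $M$ whose heads lie at the right end of the slot. The tail list starts with $A$, and $w_A>w_R+w_B$. Delete the leftmost interval of length $w_R+w_B$ from the station. This reduces $w_A$ by that amount and keeps the pattern. The channel of $R$ becomes $R\cdot A$. Both $M$ and $a_B$ increase by $\varphi_A(M)-M$. The *charge* of this move is $w_B\operatorname{dist}(M,W_A)$.

*Regauging a station by $x$.* Add $x$ to the shifts of the bands entering the station, and subtract it from the shifts of the bands leaving it. Add $x$ to the windows of the leaving bands and to the levels at the station.

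Moves other than fold steps have charge zero. A move is legal if the product it forms, if any, is legal.

**Lemma 3** *A legal move reduces the cost by its charge.*

*Proof* Let $g$ be a solution. For a regauging, add $x$ to $g$ on the station. For a slide, restrict $g$ to the remaining set. The deleted interval is the middle one of three consecutive intervals under $T$, and its points have no other preimages. By (3), the restriction is a solution with the same integral in Lemma 1.

In a fold step, the deleted interval consists of the head of $R$ and the gap of the slot, which has length $w_B$. The head of $R$ is treated as in a slide; its image misses the head of $B$ because $w_A>w_R+w_B$. On the gap we have $g=M$, which accounts for the charge.

The image of the gap is the part of the new slot not covered by the new head of $A$. There the old band $A$ delivers the constant $M'=\varphi_A(M)$. So on the new slot,
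$$g=M'+(\varphi_A(g)-M')+(\varphi_B(g)-M),$$
where each bracket is evaluated at the respective preimage and is present only on the respective new head. This is (1) for the level $M'$ and the shift $a_B+M'-M$. □

Slides and fold steps can be reversed on widths. Given positive balanced widths after a move, add $w_d$ to $w_e$, or $w_R+w_B$ to $w_A$. This gives positive balanced widths before the move that satisfy its inequality. We may therefore design a sequence of moves on patterns first and choose the widths afterwards.

A *curve* is a closed directed path of bands that visits no station twice. Its *value* is the sum of its shifts.

Suppose that a curve $c$ of plain bands has the leftmost tail at each of its stations, and that only plain bands lie left of its heads. Slide each of these heads over one band of $c$, starting with the leftmost at each station. Arriving heads queue behind those still waiting, so the order is preserved. Repeat this as often as $c$ has bands. Then the pattern is restored, and each sliding band has gained the value of $c$ in shift. We call this, and its mirror image, a *forward twist* of $c$.

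A *backward twist* is defined in the same way with tail slides. It requires the heads of $c$ to be outermost on one fixed side at all its stations. It adds the value of $c$ to each band whose tail lies on that side of a tail of $c$.

## 5 Registers and gadgets

In this section and the next we follow only patterns and shifts. Widths and windows are supplied in Section 7.

Our bands are partitioned into curves. A *crossing* of a curve $c$ of *type I* and a curve $d$ of *type II* is a station with
$$\text{heads }(d,c),\qquad\text{tails }(c,d).$$
A forward twist of either curve adds its value to the entering band of the other. A backward twist adds it to the leaving band.

A *carousel* for four curves $c,\bar c,d,\bar d$ of type I is a station with
$$\text{heads }(O,c,\bar d,\bar c,d),\qquad\text{tails }(c,d,\bar c,\bar d,O).$$
Here $O$ is a band of shift zero that forms a curve by itself. Head slides over $O$ at the right end rotate the other four heads cyclically. Tail slides over $O$ at the left end rotate the other four tails. Rotations change no shift.

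A *register* $Z$ with value $x$ consists of two *positive* curves $Z^+_{\rm I},Z^+_{\rm II}$ of value $x$ and two *negative* curves $Z^-_{\rm I},Z^-_{\rm II}$ of value $-x$. The subscript gives the type. Each curve carries its whole value on one *main band*, and its other bands have shift zero. To *fire* $Z$, we proceed as follows.

1. Rotate its carousels so that $Z^+_{\rm I}$ has the last head and $Z^-_{\rm I}$ has the first tail.
2. Twist its positive curves backward and its negative curves forward.
3. Complete each rotation to one full turn.

A *coupling* $Z\to Y$ of two registers has a sign. Put $(d,\bar d)=(Y^+_{\rm I},Y^-_{\rm I})$. Put $(c,\bar c)=(Z^+_{\rm I},Z^-_{\rm I})$ if the sign is positive, and interchange $c$ and $\bar c$ otherwise. The coupling consists of three stations:

- a carousel for $c,\bar c,d,\bar d$;
- a crossing of $c$ with $Y^+_{\rm II}$, immediately before the carousel along $c$;
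- a crossing of $\bar c$ with $Y^-_{\rm II}$, immediately after the carousel along $\bar c$.

We use registers $K_i,L_i$ for $i\in\mathbb Z/\nu\mathbb Z$, where $\nu\ge3$. They have positive couplings $K_i\to L_i$ and $L_i\to K_{i+1}$, and negative couplings $L_i\to K_i$.

To each of the four curves of $L_0$ we attach a *gadget*. It has a *home station* with
$$\text{heads }(R,\{A,B\},X),\qquad\text{tails }(A,B,X,R).$$
Each of $R,A,B$ is a curve with one band, and $\{A,B\}$ is a fold with heads at the right end of the slot. The curve $X$ has two bands, and its other station is a crossing with the curve of $L_0$. Its main band leaves the home station. This describes the gadget on a curve of type II. On a curve of type I we use the mirror image.

The two gadgets on positive curves are called *lower*, and the other two *upper*. In both lower gadgets, the curves $A,B,R,X$ have values $\alpha,\beta,r,X$. In the upper gadgets they have the opposite values. To *fire* $X$, we twist all four curves $X$ backward.

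It remains to order the stations along the register curves. Each curve of $Y$ meets exactly one station of a coupling $Z\to Y$, and we name that station after the coupling.

- On the positive curves of $K_i$, the main band runs from $L_{i-1}\to K_i$ to $L_i\to K_i$. On the negative curves it runs in the opposite direction.
- On the positive curves of $L_i$, the main band leaves $K_i\to L_i$. On the negative curves it enters that station. For $i=0$, its other end is the crossing with $X$.
- The pairs of consecutive stations of outgoing couplings are placed anywhere on the rest of the curve.

Two firings include a regauging in each lower gadget. After firing $L_0$, we regauge the home station by $-L_0$. After firing $X$, we regauge both stations of the curve $X$ by the value $X$. Here and below, the name of a register also denotes its value.

**Lemma 4** *Each firing restores the pattern and the above form of the shifts. Its only effects on values are as follows.*

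| Fired | Effect |
|---|---|
| $K_i$ | $L_i\mathrel{+}=K_i$ |
| $L_i$ | $K_i\mathrel{-}=L_i$ and $K_{i+1}\mathrel{+}=L_i$; if $i=0$, also $X\mathrel{+}=L_0$ |
| $X$ | $L_0\mathrel{+}=X$ and $r\mathrel{+}=X$ |

*Proof* Consider a coupling $Z\to Y$, and let $x$ be the value of the fired register. The band $O$ gains $x$ and then $-x$. The other changes at the carousel can be read off the rotated lists.

| Fired | Heads | Tails | Leaving band gaining $x$ | Entering band gaining $-x$ |
|---|---|---|---|---|
| $Y$ | $O,c,\bar d,\bar c,d$ | $\bar d,c,d,\bar c,O$ | $\bar c$ | $c$ |
| $Z$, sign $+$ | $O,\bar d,\bar c,d,c$ | $\bar c,\bar d,c,d,O$ | $d$ | $\bar d$ |
| $Z$, sign $-$ | $O,d,c,\bar d,\bar c$ | $c,d,\bar c,\bar d,O$ | $\bar d$ | $d$ |

In the first row, the twist of $Y^+_{\rm II}$ adds $x$ to the same band of $c$, and the twist of $Y^-_{\rm II}$ adds $-x$ to the same band of $\bar c$. So firing $Y$ changes no shift of $Z$ through this coupling.

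In the other rows, the crossings change $Y^+_{\rm II}$ like $d$ and $Y^-_{\rm II}$ like $\bar d$. By our ordering of the stations, all these changes fall on main bands.

In upper gadgets, firing $L_0$ or $X$ also changes main bands only. In lower gadgets, the change falls on the band leaving the crossing, and the stated regauging transfers it to the main band. □

**Lemma 5** *The operations $L_i\mathrel{\pm}=L_j$ for $i\ne j$, and $X\mathrel{\pm}=L_j$, can be performed by fixed sequences of firings that change no other value.*

*Proof* Firing $L_i$ and then $K_i$ maps $(K_i,L_i)$ to $(K_i-L_i,K_i)$. This map has order six, and its first six powers sum to zero. Six repetitions therefore leave all values unchanged. Hence each register firing can be undone by register firings.

Fire $L_i$, fire $K_{i+1}$, undo the first firing, and undo the second. The net effect is $L_{i+1}\mathrel{+}=L_i$. Commutators of these operations give $L_i\mathrel{+}=L_j$ for all $i\ne j$.

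For $i\ne j$, perform $L_i\mathrel{+}=L_j$, fire $L_i$, perform $L_i\mathrel{-}=L_j$, and undo a firing of $L_i$. This adds $-L_j$ to $K_i$ and $L_j$ to $K_{i+1}$, and also $L_j$ to $X$ if $i=0$. For $i=j$, a single firing has this effect. Doing so for all $i$ gives $X\mathrel{+}=L_j$. □

In particular, every matrix in $\mathrm{SL}_\nu(\mathbb Z)$ can be applied to the registers $L_i$.

## 6 Simulating a counter machine

A *round* consists of the following moves in each gadget:

1. a fold step on $A$;
2. a tail slide of $A$ over $R$;
3. a fold step on $B$;
4. tail slides of $B$ and of the main band of $X$ over $R$.

A round restores the pattern. Let $\alpha_j,\beta_j$ be the values of $\alpha,\beta$ before round $j$, and put $\sigma_j=\alpha_j+\beta_j$. The *output* $r_j$ is the value of $r$ after round $j$, with $r_0=0$. The *input* $v_j$ is the total added to $r$ by firings between rounds $j-1$ and $j$. In Lemma 8 we prove that, with suitable windows, round $j$ acts by
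$$r_j=r_{j-1}+v_j+\sigma_j,\qquad \alpha_{j+1}=\alpha_j+r_j+r_{j-1}^-,\qquad \beta_{j+1}=\beta_j+r_j,\qquad X\mathrel{+}=r_j.\tag{4}$$
For now we take (4) as the definition of the *nominal run*. It gives
$$\sigma_{j+1}=\sigma_j+2r_j+r_{j-1}^-.\tag{5}$$

The gadgets are *at rest* before round $j$ if $r_{j-1}=\sigma_j=0$. Consider a block of rounds that starts at rest, ends with output zero, and satisfies $\sum r_j^-=2\sum r_j^+$. By (4) and (5), it ends at rest and lowers $\beta$ by $\sum r_j^+$.

We reserve $L_0,L_1$ as workspace and let $L_2$ hold a number $\eta>0$. Let $z$ be a fixed integer combination of the registers $L_i$, $i\ne0,1$, with $2|z|\le\eta$. Put $y=z^-$. We use three blocks.

| Block | Outputs | Change of $L_1$ |
|---|---|---|
| Spend | $\eta,\ -2\eta,\ 0$ | none |
| Gate$(z)$ | $z,\ 0,\ y,\ \eta-z-2y,\ y-2\eta,\ 0$ | from $0$ to $y$ |
| Ungate$(z)$ | $\eta-2z-2y,\ y-2\eta,\ 2z+y,\ 0$ | from $y$ to $0$ |

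**Lemma 6** *In the nominal run, each block is realized by a fixed sequence of firings and rounds. It starts and ends at rest with $X=L_0=0$, lowers $\beta$ by $\eta$, and changes no register other than $L_1$.*

*Proof* The outputs $z$ and $2z+y$ both have negative part $y$. Every other output has a known sign, since $z+2y=|z|$ and $z+y=z^+$. In each block, the positive parts sum to $\eta$ and the negative parts to $2\eta$. By (5), the required inputs $v_j=r_j-r_{j-1}-\sigma_j$ are fixed integer combinations of $\eta,z,y$.

Any combination $v$ of the registers $L_i$, $i\neq0$, can be sent as an input: add $v$ to $X$, fire $X$, and subtract $v$ from both $X$ and $L_0$. If an output is such a combination, we subtract it from $X$ after the round. This realizes Spend.

In Gate, the first three inputs are $z,-3z,-2z$, which do not involve $y$. After the third round we have $X=y$. Fire $X$ and perform
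$$X\mathrel{-}=L_0,\qquad L_1\mathrel{+}=L_0,\qquad L_0\mathrel{-}=L_1.$$
Now $L_1=y$ and $X=L_0=0$. The firing has contributed $y$ to the fourth input, and we send the remainder. The other rounds proceed as above.

In Ungate, $y$ is available at first. Before the third round, send the required input plus $y$. Then perform
$$L_0\mathrel{+}=L_1,\qquad L_1\mathrel{-}=L_0,\qquad X\mathrel{-}=L_0,$$
and fire $X$. This removes the extra $y$ from the input and leaves $L_0=L_1=0$ and $X=-y$. After the round we have $X=2z$, which we clear. At this point $\sigma=-y$ by (5), so the last input is $-(2z+y)+y=-2z$. It does not involve $y$. □

Between Gate and Ungate we may add $\pm L_1$ to a register that does not occur in $z$. Thus we can add or subtract negative parts.

Now fix a deterministic counter machine. Each state has either one transition, which may increment a counter, or two transitions. In the latter case, one is taken if a specified counter is zero, and the other decrements that counter. The machine runs forever; a halting state simply loops. It starts with $N\in\mathbb N$ in its first counter and zero in the others. One state $q^*$ is *marked*. We put $\chi_n=1$ if the machine is in $q^*$ after $n$ steps, and $\chi_n=0$ otherwise.

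We encode the situation after $n$ steps by a vector $\mathbf d_n$ with these entries:

- the constant $1$ and a constant *probe* $\pi\in\{0,1\}$;
- the counters, and an indicator $x_q$ for each state $q$;
- for each transition $i$, a bit $t_i=0$ and a *record* $\bar t_i\in[0,\frac12]$, initially zero.

Put
$$\rho=3-2\sqrt2<\tfrac13,\qquad \delta=\frac1{2(N+2)}.$$
We repeat a fixed *period* forever. At the start of period $n=0,1,\dots$, the registers $L_2,L_3$ hold $\eta=\rho^n$ and $\rho\eta$. Further registers $L_i$ hold the two vectors $\delta\rho^{2n}\mathbf d_n$ and $\delta\rho^{2n+1}\mathbf d_n$, and we choose $\nu$ accordingly. All other registers and $X$ are zero. Our operations are positively homogeneous, so we describe them on the entries of $\mathbf d_n$.

**Period**

(1) On the first vector, run Gate$(z)$ and Ungate$(z)$ for $z=1-\pi-x_{q^*}$.

(2) On each of the two vectors, do the following.

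- (a) If state $q$ has one transition $i$, set $t_i=x_q$. If it tests a counter $C$, with zero transition $i$ and other transition $i'$, set $t_i=(C-x_q)^-$ and $t_{i'}=x_q-t_i$.
- (b) For each transition $i$, add $t_i$ times its effect to the state indicators and counters.
- (c) For each $i$, add $t_i$ to $\bar t_i$. Then subtract $(1-2\bar t_i)^--(2-2\bar t_i)^-$ from $t_i$.

(3) Run Spend $k$ times, where $k$ is chosen in Lemma 8.

(4) Multiply $L_2,L_3$ by $\rho$, the records by $\rho^3$, and the other entries of both vectors by $\rho^2$.

Step (2a) sets exactly the bit of the transition that is due. In Step (2c), the new record lies in $[1,\frac32]$ if $t_i=1$ and in $[0,\frac12]$ otherwise, so the subtraction resets $t_i$ to zero.

Step (4) is possible because $\rho^2=6\rho-1$. The map $(x,x')\mapsto(x',6x'-x)$ lies in $\mathrm{SL}_2(\mathbb Z)$ and multiplies each pair $(x,\rho x)$ by $\rho$. The extra factor $\rho$ returns the records to $[0,\frac12]$.

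Before scaling, all entries and all arguments $z$ have absolute value at most $N+n+2$. Since $\delta\rho^{2n}(N+n+2)\le\eta/2$, Lemma 6 applies throughout.

Let $k_0$ be the number of calls of Gate and Ungate per period. We start with
$$r=0,\qquad \beta=-\alpha=D:=\frac{k+k_0}{1-\rho}.$$
Period $n$ lowers $\beta$ by $(k+k_0)\eta$. Hence, whenever the gadgets are at rest during that period,
$$\rho D\eta\le\beta\le D\eta.\tag{6}$$

## 7 Widths, windows, and cost

The period is a finite sequence of moves that restores the pattern. Its slides and fold steps do not depend on $N$, $\pi$, or $n$.

**Lemma 7** *There are an algebraic number $\lambda>1$ and positive balanced widths in $\mathbb Q(\lambda)$ for which all width conditions of the period hold and the period divides every width by $\lambda$.*

*Proof* Widths that are constant along each curve are balanced. Reversing a twist preserves this constancy, because each sliding band passes each band of the twisted curve once. Rotations and rounds change only the widths of curves with one band.

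The reversed period therefore acts on the widths of the curves by a nonnegative integer matrix $\Lambda$ with positive diagonal. The entry $\Lambda_{cd}$ is positive whenever a move subtracts the width of a band of $d$ from that of a band of $c$.

The period fires $X$. It also fires every register, since it uses $X\mathrel{\pm}=L_j$ for at least two values of $j$. Hence both $\Lambda_{cd}$ and $\Lambda_{dc}$ are positive for the two curves of a crossing, for $O$ and any other curve of its carousel, and for $R$ and any of $A,B,X$. These pairs connect all curves. So $\Lambda$ is irreducible and its Perron root $\lambda$ exceeds $1$. Take a positive eigenvector with entries in $\mathbb Q(\lambda)$. □

We place the stations at integer left endpoints. This fixes a geometry over $F=\mathbb Q(\lambda,\sqrt2)$.

The main difficulty is that slides copy windows into other bands, and firings displace these copies by amounts that depend on the data. A displaced copy could return to a gadget and spoil (4). The large values $\beta\approx-\alpha$ prevent this. Every round raises the level of a lower gadget by about $\beta$, which leaves the displaced floors behind.

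Let $\Omega$ be a large integer. Initially the lower gadgets have level $-\Omega$ and the upper gadgets have level $\Omega$. The bands $A$ have window $[-\Omega+D,\Omega]$ in lower gadgets and $[-\Omega,\Omega-D]$ in upper gadgets. All other windows are $[-\Omega,\Omega]$.

**Lemma 8** *One can choose $k$ and $\Omega$, depending only on the machine, so that every window always contains $0$ and the shifts follow the nominal run. The levels stay bounded. In each gadget, round $j$ has total charge*
$$-\alpha_j\,w_B+r_{j-1}^-\,w_A',\tag{7}$$
*where $w_B$ is taken before the round and $w_A'$ after it.*

*Proof* We write $O(\eta)$ for quantities bounded by $\eta$ times a constant that depends only on the machine, and in particular not on $k$.

In the nominal run, all register values, $X$, $r$, and $\sigma$ are $O(\eta)$ between rounds. The number of moves between consecutive rounds is bounded independently of $k$, because Step (3) repeats one block. The slides among these moves do not involve $A$ or $B$, and all shifts they involve are $O(\eta)$. By (6), both $\beta$ and $-\alpha$ are at least $\rho k\eta-O(\eta)$. We choose $k$ so that they exceed each of the finitely many $O(\eta)$ bounds below.

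We argue by induction and first ignore the ceilings in lower gadgets and the floors in upper gadgets when evaluating fold steps. This is justified at the end. We maintain the following statement immediately after round $j-1$, together with its counterpart for ceilings and upper gadgets, obtained by changing all signs.

> The lower gadgets have a common level $M$. In each of them, $l_A=M-\alpha_j$ and $l_B=M-r_{j-1}$. Every other floor in the whole system is at most $M+|r_{j-1}|$.

The statement holds initially. By (2), each slide before the next round raises the largest of the other floors by at most $O(\eta)$. Regaugings move windows and levels by $O(\eta)$. They treat the two lower gadgets alike and preserve $l_A-M$ and $l_B-M$.

Measure floors relative to the lower level at the start of round $j$, so that $M=0$. Then $l_A=-\alpha$ and $l_B=-r_{j-1}$ in lower gadgets, and all other floors are at most $O(\eta)$. Put
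$$r=r_{j-1}+v_j,\qquad r'=r+\alpha,\qquad p=r_{j-1}^-,\qquad \Delta=\beta+p.$$
The round acts on a lower gadget as follows.

1. Since $l_A=-\alpha>0$, we have $\varphi_A(0)=0$. The level and $\beta$ do not change, and the charge is $-\alpha w_B$. The band $R$ gets shift $r'$ and floor $\max(l_R,-\alpha-r)=-r'$.
2. The band $A$ gets shift $\alpha+r'$ and floor $\max(-r',-\alpha-r')=-\alpha-r'$.
3. We have $\varphi_B(0)=\Delta$, so the level becomes $\Delta$ and the charge is $pw_A'$. The band $R$ gets shift $r'+\beta=r_j$ and floor $\max(-r',-r_{j-1}-r')=\Delta-r_j$. The shift of $A$ becomes $\alpha+r'+\Delta=\alpha_{j+1}$, and its floor equals $\Delta-\alpha_{j+1}$.
4. The bands $B$ and $X$ gain $r_j$ in shift. Their old floors are at most $O(\eta)\le\Delta$, so both get floor $\Delta-r_j$.

This proves (4) and (7) for lower gadgets.

In an upper gadget, each product formed during the round has first factor $R$. Its shift is $-r$, $-r'$, or $-r_j$, and each of these is at least $-O(\eta)$. By (2), the floors in upper gadgets therefore stay below $O(\eta)\le\Delta$. The floors outside the gadgets do not change. Hence the statement holds after round $j$. Its counterpart follows by the same argument with all signs changed.

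In each round, together with the moves preceding it, the lower level changes by at most a constant times $D\eta$. No floor ever exceeds that level by more than a constant times $D\eta$. The number of rounds per period is fixed and $\sum_n\rho^n<\infty$. So the levels stay bounded, and all floors and lower levels stay below $-\Omega+\Omega_0$, where $\Omega_0$ does not depend on $\Omega$, $N$, or $\pi$. Likewise, all ceilings and upper levels stay above $\Omega-\Omega_0$.

Choose $\Omega>\Omega_0$. Then every window contains $0$, so every move is legal. Moreover, lower levels lie below all ceilings and upper levels lie above all floors, which justifies our evaluation of the fold steps. □

Let $\operatorname{cost}_\pi$ be the cost of the initial system with probe $\pi$.

**Lemma 9** *There are constants $\kappa_0,\kappa,\gamma\in F$, depending only on the machine, with $\kappa>0$ and $0<\gamma<1$, such that*
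$$\operatorname{cost}_1-\operatorname{cost}_0=\delta\Big(\kappa_0+\kappa\sum_{n\ge0}\chi_n\gamma^n\Big).$$

*Proof* By Lemma 8, the function $f=0$ is always admissible. The shifts and levels are bounded and the widths tend to zero, so the cost of the current system tends to zero. By Lemma 3, the initial cost is the sum of all charges.

Let $w^A_j,w^B_j,w^R_j$ be the widths of $A,B,R$ before round $j$, summed over the four gadgets. They change only during rounds, and the moves of a round give
$$w^A_j=w^A_{j+1}+w^B_j+w^R_j,\qquad w^B_j=w^B_{j+1}+w^R_j,\qquad w^R_j>w^A_{j+1}.$$
Write $b_j=w^B_j$ and $P_j=\sum_{i>j}b_i$. Both sequences are strictly decreasing, and summation yields
$$w^A_{j+1}=P_j+b_{j+1},\qquad b_j>P_j.\tag{8}$$

By (4), we have $\alpha_j=-D+\sum_{i<j}r_i+\sum_{i<j-1}r_i^-$. We substitute this into (7) and use (8). All series converge absolutely, and we obtain
$$\operatorname{cost}_\pi=DP_0+\sum_{i\ge1}\big(b_{i+2}\,r_i^--P_i\,r_i\big).\tag{9}$$

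Only the ten outputs of Step (1) in each period depend on $\pi$. By the table of blocks and Lemma 7, their contribution to (9) in period $n$ is
$$\lambda^{-n}(\kappa_1\eta+\kappa_2z+\kappa y)$$
for constants $\kappa_1,\kappa_2,\kappa\in F$. Reading off the coefficient of $y$ gives
$$\kappa=(b_3-P_3)+(2P_4-P_5-b_7)+(2P_7-P_8-P_9-b_{10})+b_{11}.$$
The first bracket is positive by (8). The second is positive because $P_4>P_5>b_7$. The third is positive because $P_7-P_8=b_8>b_{10}$ and $P_7>P_9$.

Changing $\pi$ from $0$ to $1$ changes $z$ by $-\delta\rho^{2n}$ and $y$ by $\delta\rho^{2n}\chi_n$. The lemma follows with $\gamma=\rho^2/\lambda$ and $\kappa_0=-\kappa_2/(1-\gamma)$. □

## 8 Undecidability and infinite minimum cuts

The initial data of our system lie in $\mathbb Q(\sqrt2)$ and are computable from $N$ and $\pi$. Apply Lemma 2 with $\xi=\delta\kappa_0$, and multiply both rate vectors by a common denominator. For each machine we obtain one frame with real algebraic times. On this frame we can compute from $N$ two rate vectors over $\mathbb Z[\sqrt2]$ with
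$$\operatorname{val}(c^0)-\operatorname{val}(c^1)=\mu\sum_{n\ge0}\chi_n\gamma^n,\tag{10}$$
where $\mu$ is a positive algebraic number.

**Theorem 1** *There is a frame with real algebraic times for which the following problem is undecidable. Given two rate vectors $c^0,c^1$ over $\mathbb Z[\sqrt2]$, decide whether their maximum flow values without storage are equal. This remains true under the promise $\operatorname{val}(c^0)\ge\operatorname{val}(c^1)$.*

*Proof* By Minsky [13], there is a counter machine for which halting on input $N$ is undecidable. Mark its halting state. The difference in (10) is nonnegative, and it is zero if and only if the machine does not halt. □

**Theorem 2** *There are a frame with real algebraic times and a rate vector over $\mathbb Z[\sqrt2]$ such that, without storage, the following statements hold.*

*(i) The maximum flow value is transcendental.*

*(ii) In every minimum cut, some set $S_v$ is not a finite union of intervals, even after a change on a null set.*

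*(iii) No maximum flow has rates that are piecewise polynomial with finitely many pieces.*

*Proof* Take a machine that starts with $N=2$, squares its first counter again and again, and visits the marked state once after each squaring. Squaring $x$ by repeated addition takes $\Theta(x^2)$ steps. Hence the marked times $n_1<n_2<\cdots$ satisfy $n_{i+1}/n_i\to\infty$.

Liouville's argument shows that $\zeta=\sum_i\gamma^{n_i}$ is transcendental. Suppose that it is algebraic, and choose a positive integer $E$ such that $E\gamma$ and $E\zeta$ are algebraic integers. Put $\zeta_i=\zeta-\sum_{j\le i}\gamma^{n_j}>0$. Then $E^{n_i+1}\zeta_i$ is a nonzero algebraic integer in the fixed field $\mathbb Q(\gamma,\zeta)$, and all its conjugates have modulus at most $e^{O(n_i)}$. Its norm has absolute value at least $1$, so $\zeta_i\ge e^{-O(n_i)}$. For large $i$ this contradicts $\zeta_i\le\gamma^{n_{i+1}}/(1-\gamma)$.

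By (10), at least one of $c^0,c^1$ has a transcendental value. We choose that one, which proves (i).

Fix an integer $p$, and consider the cuts in which each $S_v$ is a union of at most $p$ intervals. The set of their capacities is first-order definable in the ordered field $\mathbb R$ with algebraic parameters. By Tarski's quantifier elimination [18], it is a finite union of points and intervals whose finite endpoints are algebraic. If it contained the minimum cut capacity, that number would be its least element and hence algebraic. This contradicts (i) and the MaxFlow-MinCut Theorem. Null sets do not affect capacities, so (ii) follows.

The values of the flows whose rates have at most $p$ polynomial pieces of degree at most $p$ also form such a definable set. A greatest element of this set is algebraic, which proves (iii). □

In particular, on this network the augmenting path method outlined in [10] cannot reach the optimum in finitely many steps with piecewise polynomial augmenting flows, however the paths are selected.

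## 9 Conclusion and future work

Without storage, one closing arc together with algebraic data is enough to rule out finite minimum cuts and exact comparison of maximum flow values. Any general finite algorithm in the model of [10] must therefore restrict more than the shape of the capacity functions, for example the arithmetic of the data or the storage capacities.

Two questions remain. Theorem 1 compares two optimal values, and we have not determined whether comparing one optimal value with a given rational number is decidable for these networks. Also, the degree of the field $F$ is bounded only in terms of the size of the machine. It would be interesting to find the smallest number of rationally independent transit times for which Theorems 1 and 2 hold.

## A Proof of Lemma 2

By the *supply* of a node we mean the rate at which flow can arrive there directly from $s$. Its *demand* is the rate at which flow can leave directly to $t$.

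*Step 1: An acyclic network with step capacities.* We use the standard passage from a capacitated flow problem to a transportation problem. Choose a rational $\tau>\operatorname{diam}I$, and let $\tau_e$ be the translation of band $e$. Create a node $v$ and, for each band $e$, a node $v_e$.

Give $v_e$ the supply $h_e-l_e$ on the tail of $e$, moved back in time by $\tau$. Join $v_e$ to $v$ by two arcs of rate $h_e-l_e$, with transit times $\tau$ and $\tau+\tau_e$. Give $v$ the demand $q^+$ on $I$, where
$$q=h-m-T_*(l+a).$$

For $l\le f\le h$, send $h-f$ along the first arcs and $f-l$ along the second. The arrival rate at $v$ is $p_f=h-f+T_*(f-l)\ge0$, and
$$q-p_f=f-m-T_*(f+a),\qquad \int p_f=\int(h-l).$$
Scaling down the arrivals where they exceed the demand gives a flow of value $\int\min(p_f,q^+)$. Conversely, every flow is dominated on these arcs by the assignment of some $f$. Since $2\min(p_f,q^+)=p_f+|q|-|q-p_f|$, the maximum flow value is
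$$\tfrac12\int_I(h-l+|q|)-\tfrac12\operatorname{cost}.$$
The integral is a computable element of $F$.

*Step 2: One closing arc.* Translate time by a rational number and choose a rational $H_0$ so that all breakpoints lie in $[H_0,2H_0)$. Put $H=2H_0$. The breakpoints belong to a finite set $\Theta\subset F$ that depends only on the geometry. For a node $z\in\{v\}\cup\{v_e\}$, let $J_z(\vartheta)$ be the jump of its supply minus demand at $\vartheta\in\Theta$.

Add a node $s'$, and replace the supply and demand of each $z$ by the following arcs:

- for each $\vartheta\in\Theta$, an arc $(s,z)$ with transit time $\vartheta$ and rate $J_z(\vartheta)^+$;
- for each $\vartheta\in\Theta$, an arc $(s',z)$ with transit time $\vartheta-H_0$ and rate $J_z(\vartheta)^-$;
- an arc $(z,t)$ with transit time zero and rate $\sum_\vartheta J_z(\vartheta)^-$.

Let $e_0=(s,s')$ have transit time zero, and let its rate be the total rate leaving $s'$. The arcs leaving $s'$ then act as source arcs that are open on $[0,H_0)$. At time $\theta\in[0,H)$, the supply minus demand at $z$ is
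$$\sum_{\vartheta\le\theta}J_z(\vartheta)^+ +\sum_{\vartheta-H_0\le\theta<\vartheta}J_z(\vartheta)^- -\sum_\vartheta J_z(\vartheta)^-.$$
This equals the old difference for $\theta\ge H_0$ and is nonpositive for $\theta<H_0$.

At each node and time, subtract the smaller of supply and demand from both. Every cut pays exactly one of the two, so all cut capacities fall by the same computable element of $F$. By the MaxFlow-MinCut Theorem, so does the maximum flow value.

What remains is the network of Step 1, with extra demands before $H_0$ and extra supplies from time $H$ on. The extra demands cannot be reached, because no supply precedes $H_0$ and transit times are nonnegative. The extra supplies cannot leave their nodes. Hence $\operatorname{val}+\frac12\operatorname{cost}$ is a computable element of $F$.

*Step 3: Adjusting the constant.* Choose a basis $\ell_1,\dots,\ell_d$ of $F$ over $\mathbb Q$ inside $(0,H)$. For each $i$, add a separate path of two arcs from $s$ to $t$, with transit times $H-\ell_i$ and $0$. A rational rate $x\ge0$ on both arcs adds $x\ell_i$ to the value.

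Expand the required correction of $\operatorname{val}(c^0)-\operatorname{val}(c^1)$ in this basis. Use the positive parts of the coefficients as rates in $c^0$ and the negative parts as rates in $c^1$. The graph and all times depend only on the geometry and on $F$. □
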